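\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\sg}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\Dl}{\Delta}
\newcommand{\CD}{\mathcal D}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\wdh}{\widehat}
\newcommand{\half}{\tfrac12}
\newcommand{\qv}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
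\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\begin{document}

\title[Peng's maximum principle for partially observed SPDEs]
{Partially Observed Control of Stochastic Partial Differential Equations:
A Short Proof of Peng's Maximum Principle under a Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the maximum principle of Cao, Qian, and Yin,
in a corrected form. The state solves a semilinear stochastic heat equation on
an interval, the observation noise also drives the state, and the control
domain need not be convex. The proof rests on one exact formula for the cost
difference and uses no variational equations and no mollification. We make two
tacit bounds of the original paper explicit, read the derivative of the
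observation function as a linear functional, and add a Lipschitz condition,
which holds whenever the drift under the reference measure is Lipschitz in the
state. Two examples show that the statement is false without either of the
last two changes.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns necessary conditions for optimality when the state of a
stochastic partial differential equation (SPDE) is seen only through a noisy
observation. If the control domain is not convex and the control enters the
diffusion, such conditions involve a second order adjoint process, as Peng
\cite{Pen90} discovered. Li and Tang \cite{LT95} and Tang \cite{Tan98} carried
his principle over to partially observed systems in finite dimensions. For
fully observed SPDEs, the second order adjoint process was constructed as a
random bilinear form in \cite{DM13,FHT13}, and as the solution of a backward
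SPDE in two space variables by Stannat and Wessels \cite{SW21}.

Cao, Qian, and Yin \cite[Theorem 2.3]{CQY25} joined these two lines of work.
Their argument uses first and second variational equations for both the state
and the Girsanov density, two more equations for products of first variations,
a mollified terminal condition, and a compactness argument to remove the
mollification. It refers to \cite{LT95,SW21} for the accuracy of the expansions
and for the solvability of the second order adjoint equation.

Our proof needs none of these steps. Let $y$ be the exact difference between
the perturbed and the optimal state, and let $z,p,P$ be the adjoint states. We
apply It\^o's formula once, to
\begin{equation}\label{Theta}
z_t+\qv{p_t,y_t}+\half\qv{P_t,y_t\otimes y_t},
\end{equation}
under the measure of the \emph{perturbed} control, so that the density need not
be expanded. The outcome is an exact formula for the cost difference, and
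dominated convergence turns it into the maximum principle. Both analytic
difficulties are settled in the space $H^{-3/4}$ of two space variables. The
Hessians of the Nemytskii functionals are continuous with values in this space,
which controls the Taylor remainders. Backward heat equations with data in this
space have function-valued martingale integrands, which makes mollification
unnecessary. We construct the adjoint states ourselves and rely only on
textbook stochastic analysis.

The statement in \cite{CQY25} cannot be proved word for word, because it is
false in that generality. We add a Lipschitz condition, state two bounds that
are used there without being listed, and correct the terms of the adjoint
equations that contain the derivative of the observation function.
Remark~\ref{rem:compare} describes these changes. The maximum inequality and
the spaces for the adjoint states are those of \cite{CQY25}.

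Several of the ideas have been used before. Exact Hamiltonian representations
of the cost difference appear in Mou and Yong \cite{MY07}. Meng, Shi, and Tang
\cite{MST17} use a first order one to avoid variational equations for partially
observed finite-dimensional systems with a convex control domain. Ma, Meng, and
Tang \cite{MMT26}, following an idea of Peng, treat nonconvex domains for fully
observed finite-dimensional systems by applying the It\^o--Wentzell formula to
a random cost field, whose construction takes many derivatives of the
coefficients. Formally, \eqref{Theta} is the second order Taylor polynomial of
such a field. Hu \cite{Hu15} applies It\^o's formula to the last two terms of
\eqref{Theta}, with variational processes in place of $y$; see \cite{LT21} for
evolution equations. Mollified adjoint states are paired with differences of
states in \cite{SW24}. Finally, Guatteri and Tessitore \cite{GT14} use the
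growth of the eigenvalues to place bounded operators in a Hilbert space and so
identify the martingale part of a backward Lyapunov equation.
Lemmas~\ref{lem:hess} and~\ref{lem:back} adapt that idea.

We now formulate the problem. On $(\Omega,\CF,\PP)$, let $W$ be a cylindrical
Wiener process in a separable Hilbert space $\Xi$ and let $Y$ be an independent
Brownian motion in $\rr^d$. Write $\CF_t$ and $\CF^Y_t$ for the augmented
filtrations of $(W,Y)$ and of $Y$. Nothing is lost by this choice of $\CF_t$,
since every process in the problem is adapted to it. Let $\La$ be a bounded
interval and $U$ a nonempty subset of a separable Banach space $\CU$. The set
$\Uad$ consists of the $\CF^Y_t$-progressive $U$-valued processes with
$\sup_{t\le T}\EE^\PP\|u_t\|_\CU^k<\infty$ for every $k$. With Dirichlet
boundary conditions and summation over the repeated index $j=1,\dots,d$, the
state equation is
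\begin{equation}\label{state}
dx^u_t=[\Dl x^u_t+(b-g^jh^j)(x^u_t,u_t)]dt+\sg(x^u_t,u_t)dW_t
+g^j(x^u_t,u_t)dY^j_t,\qquad x^u_0=x_0 .
\end{equation}
Here $b,\sg,g^j$ act pointwise in space, while $h$ maps $L^2(\La)\times U$ into
$\rr^d$. Define
\[
d\rho^u_t=\rho^u_th^j(x^u_t,u_t)dY^j_t,\quad \rho^u_0=1,\qquad
d\QQ^u=\rho^u_T\,d\PP,\qquad B^u_t=Y_t-\int_0^th(x^u_s,u_s)ds .
\]
Under $\QQ^u$, the observation noise $B^u$ is a Brownian motion independent of
$W$. Setting $L(x,u)=\int_\La\ell(x(\la),u)d\la$ and
$M(x)=\int_\La m(x(\la))d\la$, one minimizes
\begin{equation}\label{cost}
J(u)=\EE^{\QQ^u}\Big[\int_0^TL(x^u_t,u_t)dt+M(x^u_T)\Big],\qquad u\in\Uad .
\end{equation}
Throughout, $(\wdh x,\wdh u)$ is an optimal pair, $\QQ=\QQ^{\wdh u}$, and
$B=B^{\wdh u}$.

Section~\ref{sec:ass} contains the assumptions and the theorem.
Section~\ref{sec:spike} estimates the effect of a spike variation.
Section~\ref{sec:adjoint} constructs the adjoint states, derives the exact
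formula, and proves the theorem. The counterexamples in Section~\ref{sec:ex}
are not needed for the proof.

\section{Notation and assumptions}\label{sec:ass}

We write $\EE=\EE^\QQ$, $\EE_t=\EE[\,\cdot\,|\CF_t]$, and
$|\xi|_k=(\EE|\xi|^k)^{1/k}$. The two noises are collected in $w=(W,B)$, which
under $\QQ$ is a cylindrical Wiener process in $\CK=\Xi\oplus\rr^d$.
Correspondingly, $\Ga=(\sg,g)$, $q=(q_1,q_2)$, and $Q=(Q_1,Q_2)$. We identify
Hilbert--Schmidt operators from $\CK$ into a function space with $\CK$-valued
functions. The constant $K$ may change between occurrences.

Let $e_i$ be the orthonormal Dirichlet eigenfunctions on $\La$, with
$-\Dl e_i=\nu_ie_i$. They are uniformly bounded and $\nu_i$ is proportional to
$i^2$, so
\begin{equation}\label{sum}
\sum_i\nu_i^{-3/4}<\infty .
\end{equation}
On $\La^2$ the eigenfunctions are $(e_i\otimes e_l)(\la,\mu)=e_i(\la)e_l(\mu)$,
with eigenvalues $\nu_i+\nu_l$. On either domain, $\|\cdot\|$ and
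$\qv{\cdot,\cdot}$ refer to $L^2$, and $H^\ga$ is the space with norm
$\|f\|_\ga=\|(-\Dl)^{\ga/2}f\|$. Thus $H^1=H^1_0$ and $H^{-1}$ is its dual. For
random $f$, let $\|f\|_{\ga,k}=(\EE\|f\|_\ga^k)^{1/k}$. By expansion in
eigenfunctions, $S_t=e^{t\Dl}$ satisfies
\begin{equation}\label{heat}
\|S_tf\|_{\ga+\delta}\le Kt^{-\delta/2}\|f\|_\ga\quad(\delta\ge0),\qquad
\int_0^\infty\|S_tf\|_{\ga+1}^2dt=\half\|f\|_\ga^2 .
\end{equation}
A kernel $P$ on $\La^2$ is identified with the bilinear form
$P(f,f')=\qv{P,f\otimes f'}$. If two of $P,f,f'$ are $\CK$-valued, their
product is the inner product of $\CK$. For $c\in L^2(\La)$, the diagonal kernel
$\pi^*c$ is given by $(\pi^*c)(f,f')=\int_\La cff'd\la$.

\begin{ass}\label{ass}
The following conditions hold.
\begin{itemize}
\item[{\rm(H1)}] The functions $b,\ell:\rr\times U\to\rr$,
$\Ga:\rr\times U\to\CK$, and $m:\rr\to\rr$ are $C^2$ in $x$ and continuous in
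$u$. The derivatives $b_x,b_{xx},\Ga_x,\Ga_{xx},\ell_{xx},m_{xx}$ are bounded,
and for some $k_0\ge2$,
\[
|b|+|\Ga|+|\ell_x|+|m_x|\le K(1+|x|+\|u\|_\CU),\qquad
|\ell(0,u)|\le K(1+\|u\|_\CU)^{k_0}.
\]
\item[{\rm(H2)}] The map $h:L^2(\La)\times U\to\rr^d$ is continuous in $u$ and
twice G\^ateaux differentiable in $x$. The values $h^j$, the gradients
$h^j_x\in L^2(\La)$, and the symmetric bilinear forms $h^j_{xx}$ on $L^2(\La)$
are uniformly bounded, and $x\mapsto h^j_{xx}(x,u)(f,f')$ is continuous for all
$u,f,f'$.
\item[{\rm(H3)}] $x_0\in L^2(\La)$.
\item[{\rm(H4)}] For a.e.\ $(t,\omega)$ and all $x\in L^2(\La)$,
\[
\big\|g^j(\wdh x_t,\wdh u_t)\big(h^j(x,\wdh u_t)-h^j(\wdh x_t,\wdh u_t)\big)\big\|
\le K\|x-\wdh x_t\| .
\]
\end{itemize}
\end{ass}

Condition (H2) covers both $h=\int_\La h_0(x(\la),u)d\la$ and
$h=h_0(\qv{x,f_1},\dots,\qv{x,f_r},u)$, where $h_0$ is bounded and continuous
together with its first two derivatives in the state variables. Condition (H4)
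holds if $g$ is bounded or if $h$ does not depend on $x$. More generally, it
holds if the drift $b-g^jh^j$ in \eqref{state} is Lipschitz in $x$ uniformly in
$u$, because
\[
g^j(\wdh x)\big(h^j(x)-h^j(\wdh x)\big)
=(g^jh^j)(x)-(g^jh^j)(\wdh x)-\big(g^j(x)-g^j(\wdh x)\big)h^j(x).
\]

For a coefficient or a derivative $f$, we abbreviate
$f(t)=f(\wdh x_t,\wdh u_t)$. The Hamiltonian is
\[
H(x,u,p,q,\zeta)=\qv{p,b(x,u)}+\qv{q,\Ga(x,u)}+L(x,u)+\zeta^jh^j(x,u).
\]
Along the adjoint states introduced below, we put
\[
\zeta^j_t=z^j_{2,t}-\qv{p_t,g^j(t)},\qquad \CH(t,x,u)=H(x,u,p_t,q_t,\zeta_t).
\]
The linearized coefficients are the operators
\[
A_tf=b_x(t)f-g^j(t)\qv{h^j_x(t),f},\qquad C_tf=\Ga_x(t)f,\qquad f\in L^2(\La),
\]
which are uniformly bounded by (H1) and (H4). The adjoint equations are
\begin{align}
dz_t&=-L(t)dt+z_{1,t}dW_t+z^j_{2,t}dB^j_t, & z_T&=M(\wdh x_T),\label{z}\\
dp_t&=-[\Dl p_t+\CH_x(t)]dt+q_tdw_t, & p_T&=m_x(\wdh x_T),\label{p}\\
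dP_t&=-[\Dl P_t+F_t(P_t,Q_t)+G_t]dt+Q_tdw_t, & P_T&=\pi^*m_{xx}(\wdh x_T),\label{P}
\end{align}
where
\begin{align*}
F_t(P,Q)(f,f')&=P(A_tf,f')+P(f,A_tf')+P(C_tf,C_tf')+Q(C_tf,f')+Q(f,C_tf'),\\
G_t&=\CH_{xx}(t)+q^j_{2,t}\otimes h^j_x(t)+h^j_x(t)\otimes q^j_{2,t}.
\end{align*}
Equations \eqref{p} and \eqref{P} are required to hold after pairing with each
eigenfunction. In the spaces below, this is the variational notion of solution.

\subsection{Main result}

\begin{thm}[Peng's maximum principle]\label{thm:main}
Let $(\wdh x,\wdh u)$ be optimal for \eqref{state}--\eqref{cost}, with $U$ not
necessarily convex, and let Assumption~\ref{ass} hold. Then
\eqref{z}--\eqref{P} have unique adapted solutions such that $z,z_1,z_2$, and
$\|q\|$ are square integrable on $[0,T]\times\Omega$,
\begin{equation}\label{class}
\begin{aligned}
p&\in L^2([0,T]\times\Omega;H^1_0(\La))\cap L^2(\Omega;C([0,T];L^2(\La))),\\
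P&\in L^2([0,T]\times\Omega;L^2(\La^2))\cap L^2(\Omega;C([0,T];H^{-1}(\La^2))),\\
Q&\in L^2([0,T]\times\Omega;\CL_2(\CK,H^{-1}(\La^2))),
\end{aligned}
\end{equation}
and $\int_0^T\|Q_t\|_{0,2}dt<\infty$. For every $v\in\Uad$ and a.e.\
$(t,\omega)$,
\begin{equation}\label{smp}
\EE^\QQ\Big[\CH(t,\wdh x_t,v_t)-\CH(t,\wdh x_t,\wdh u_t)
+\half P_t(\delta\sg_t,\delta\sg_t)+\half P_t(\delta g^j_t,\delta g^j_t)
\,\Big|\,\CF^Y_t\Big]\ge0,
\end{equation}
where $\delta f_t=f(\wdh x_t,v_t)-f(\wdh x_t,\wdh u_t)$.
\end{thm}

\begin{rem}\label{rem:compare}
The conclusion is that of \cite[Theorem 2.3]{CQY25}, with the extra information
that $Q_t$ is a function for a.e.\ $t$. Uniqueness is asserted among solutions
with $\int_0^T\|Q_t\|_{0,2}dt<\infty$. The formulation differs from
\cite{CQY25} in three ways.

(i) The bounds on $\ell(0,u)$ and on $h_{xx}$ are not listed there. They are
used tacitly, to make the cost and the term $\zeta^jh^j_{xx}$ in \eqref{P}
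integrable.

(ii) Condition (H4) is not assumed there. The variational estimates of
\cite{CQY25} are, however, quoted from \cite{SW21}, where the drift is
Lipschitz, and for \eqref{state} that hypothesis implies (H4). Without (H4) the
adjoint states need not exist; see Example~\ref{ex:H4}.

(iii) The terms that combine $h^j_x$ with $g^j$ or $q_2^j$ are printed there as
pointwise products. Since $h^j$ is real-valued, the linearization of $g^jh^j$
contains the rank one operator $f\mapsto g^j\qv{h^j_x,f}$, and we have written
these terms accordingly. Likewise $h^j_{xx}$ is kept as a bilinear form, which
is diagonal when $h$ is an integral functional. With pointwise products,
\eqref{smp} fails even for $g\equiv1$; see Example~\ref{ex:point}.
\end{rem}

Besides the usual martingale inequalities and Girsanov's theorem, we use three
standard facts; see \cite{DZ14,LR15}. First, since its coefficients are locally
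Lipschitz with linear growth, \eqref{state} has a unique solution, both
variational and mild, and $\sup_t\|x^u_t\|$ has moments of all orders. As $h$
is bounded, $\rho^u_T$ has moments of all orders too, so the moment bounds on
states and controls also hold under $\QQ$. Second, It\^o's formula holds for
the squared $L^2$ norm of a variational solution \cite[Theorem 4.2.5]{LR15}.
Third, every square integrable Hilbert-valued $\QQ$-martingale is a constant
plus a stochastic integral with respect to $w$. To see this, multiply it by
$\rho^{\wdh u}$, use the representation theorem under $\PP$, and divide again.

\section{Spike variation}\label{sec:spike}

Fix $v\in\Uad$ and $\tau\in[0,T)$. For $0<\e<T-\tau$, let $u=v$ on
$I=[\tau,\tau+\e]$ and $u=\wdh u$ elsewhere. The dependence on $\e$ is
suppressed, and constants do not depend on $\e$ or $t$. Put $x=x^u$,
$y=x-\wdh x$, $R=\rho^u/\rho^{\wdh u}$, and
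\[
\theta_t=h(x_t,u_t)-h(t),\qquad
\alpha_t=b(x_t,u_t)-b(t)-g^j(t)\theta^j_t,\qquad
\beta_t=\Ga(x_t,u_t)-\Ga(t).
\]
We regard the bounded process $\theta$ as taking values in
$\{0\}\oplus\rr^d\subset\CK$. Then $w^u=(W,B^u)$ satisfies
$dw^u_t=dw_t-\theta_tdt$, and
\begin{equation}\label{y}
dy_t=(\Dl y_t+\alpha_t)dt+\beta_tdw^u_t,\quad y_0=0,\qquad
dR_t=R_t\theta^j_tdB^j_t,\quad R_0=1 .
\end{equation}
Quadratic terms will be measured by
\[
n(y)=\|y\|\,\|y\|_{3/4}.
\]

\begin{lem}\label{lem:spike}
We have $y_t=0$ for $t\le\tau$. For every $k\ge2$ and $t\in(\tau,T]$,
\[
\|y_t\|_{0,k}\le K\sqrt\e,\qquad |n(y_t)|_k\le K\e(t-\tau)^{-3/8},\qquad
|R_t|_k\le K .
\]
If $t\in I$, then also $|R_t-1|_k\le K\sqrt\e$.
\end{lem}

\begin{proof}
By (H1), (H4), and the boundedness of $\theta$,
\[
\|\alpha_s-\beta_s\theta_s\|_{0,k}+\|\beta_s\|_{0,k}
\le K\big(\|y_s\|_{0,k}+\mathbf 1_I(s)\big).
\]
Write $y_t=\int_0^tS_{t-s}(\alpha_s-\beta_s\theta_s)ds+\int_0^tS_{t-s}\beta_sdw_s$.
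For $\ga\in\{0,3/4\}$, the Burkholder--Davis--Gundy inequality in $H^\ga$,
Minkowski's inequality, and \eqref{heat} give
\[
\|y_t\|_{\ga,k}^2\le K\int_0^t(t-s)^{-\ga}\big(\|y_s\|_{0,k}^2+\mathbf 1_I(s)\big)ds .
\]
For $\ga=0$, Gronwall's lemma yields $\|y_t\|_{0,k}^2\le K|I\cap[0,t]|$. The
function $(t-s)^{-3/4}$ increases in $s$, so its average over $I\cap[\tau,t]$
is at most its average $4(t-\tau)^{-3/4}$ over $[\tau,t]$. Hence
$\|y_t\|^2_{3/4,k}\le K\e(t-\tau)^{-3/4}$, and H\"older's inequality gives the
bound on $n(y_t)$. Finally, $\theta$ is bounded and vanishes before $\tau$.
Thus $R$ has bounded moments, and the last claim follows from
$R_t-1=\int_\tau^tR_s\theta^j_sdB^j_s$.
\end{proof}

\section{Adjoint representation of the cost difference}\label{sec:adjoint}

\subsection{Second derivatives as kernels}
Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$, and
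let $y\in H^{3/4}(\La)$. By \eqref{sum},
$\sum_i|\qv{y,e_i}|\le K\|y\|_{3/4}$. So $\Pi_Ny\to y$ uniformly and
$\sup_\La|y|\le K\|y\|_{3/4}$. Also $\|y\otimes y\|_{3/4}\le\sqrt2\,n(y)$,
because $(\nu_i+\nu_l)^{3/4}\le\nu_i^{3/4}+\nu_l^{3/4}$. Therefore
\begin{equation}\label{quad}
\|y\|^2+\|y^2\|\le Kn(y),\qquad
|G(y,y)|\le\sqrt2\,\|G\|_{-3/4}\,n(y)\quad\text{for }G\in H^{-3/4}(\La^2).
\end{equation}

\begin{lem}\label{lem:hess}
Let $f=H(\cdot,u,p,q,\zeta)$ and $V=1+\|p\|+\|q\|+|\zeta|$, or let $f=M$ and
$V=1$. Then $f_{xx}:L^2(\La)\to H^{-3/4}(\La^2)$ is continuous and bounded by
$KV$. For $x\in L^2(\La)$ and $y\in H^{3/4}(\La)$,
\[
\big|f(x+y)-f(x)-\qv{f_x(x),y}-\half f_{xx}(x)(y,y)\big|
\le n(y)\sup_{0\le r\le1}\|f_{xx}(x+ry)-f_{xx}(x)\|_{-3/4}.
\]
\end{lem}

\begin{proof}
In bounded directions $f$ is twice continuously differentiable, with
\[
f_{xx}(x)=\pi^*c+\zeta^jh^j_{xx}(x,u),\qquad
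c=p\,b_{xx}(x,u)+\qv{q,\Ga_{xx}(x,u)}_\CK+\ell_{xx}(x,u).
\]
For $f=M$, take $c=m_{xx}(x)$ and $\zeta=0$. The coefficients
$f_{il}(x)=f_{xx}(x)(e_i,e_l)$ are symmetric in $(i,l)$. They are continuous in
$x$ by dominated convergence and (H2). Since $\|ce_i\|\le KV$ and $h_{xx}$ is
bounded, Bessel's inequality gives $\sum_lf_{il}(x)^2\le KV^2$ for each $i$.
Hence
\[
\sum_{\max(i,l)>N}(\nu_i+\nu_l)^{-3/4}f_{il}(x)^2\le KV^2\sum_{i>N}\nu_i^{-3/4}.
\]
By \eqref{sum}, the series $\sum f_{il}(x)e_i\otimes e_l$ converges in
$H^{-3/4}(\La^2)$, uniformly in $x$. Its sum is therefore continuous and
bounded by $KV$. Its pairing with $y\otimes y$ is the second derivative of $f$
in the direction $y$, because $\Pi_Ny\to y$ uniformly. Taylor's formula for
$r\mapsto f(x+ry)$ and \eqref{quad} complete the proof.
\end{proof}

\subsection{The adjoint states}
The next lemma solves both \eqref{p} and \eqref{P}. We measure the solution in
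$L^1$ with respect to time, because this norm tolerates a singular terminal
value.

\begin{lem}\label{lem:back}
Let the spatial domain be $\La$ or $\La^2$, and let $0\le\ga<1$. Let
$F_t:L^2\times\CL_2(\CK,L^2)\to L^2$ be linear, progressive, and bounded
uniformly in $(t,\omega)$. Let $\xi\in L^2(\Omega,\CF_T;H^{-\ga})$, and let
$G\in L^2([0,T]\times\Omega;H^{-\ga})$ be progressive. Then
\[
dX_t=-[\Dl X_t+F_t(X_t,Z_t)+G_t]dt+Z_tdw_t,\qquad X_T=\xi,
\]
has exactly one adapted solution whose coordinates in the eigenbasis are square
integrable on $[0,T]\times\Omega$ and for which
$\int_0^T\|(X_t,Z_t)\|_{0,2}dt<\infty$. It satisfies
\begin{gather*}
X\in L^2([0,T]\times\Omega;H^{1-\ga})\cap L^2(\Omega;C([0,T];H^{-\ga})),\\
Z\in L^2([0,T]\times\Omega;\CL_2(\CK,H^{-\ga})).
\end{gather*}
\end{lem}

\begin{proof}
For $\eta\in L^2(\Omega,\CF_T;H^{-\ga})$, write
$\EE_t\eta=\EE\eta+\int_0^t\eta'_rdw_r$ and set
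$\CT_t\eta=(\EE_t\eta,\eta'_t)$. The It\^o isometry gives
\begin{equation}\label{iso}
\int_0^T\|\CT_t\eta\|_{-\ga,2}^2\,dt\le(1+T)\|\eta\|_{-\ga,2}^2 .
\end{equation}
By \eqref{heat}, \eqref{iso}, and the Cauchy--Schwarz inequality, for $c>0$ and
$s\le T$,
\begin{equation}\label{key}
\int_0^se^{ct}\|S_{s-t}\CT_t\eta\|_{0,2}\,dt\le K_c\,e^{cs}\|\eta\|_{-\ga,2},
\qquad K_c=K\Big(\int_0^\infty e^{-2cr}r^{-\ga}dr\Big)^{1/2}.
\end{equation}
Since $\ga<1$, the constant $K_c$ is finite and tends to $0$ as $c\to\infty$.

First replace $F_t(X_t,Z_t)+G_t$ by a given progressive $\psi_t$ with
$\int_0^T\|\psi_s\|_{-\ga,2}ds<\infty$. For the coordinate along an
eigenfunction with eigenvalue $\nu$, the equation says that
$e^{-\nu t}X_t+\int_0^te^{-\nu s}\psi_sds$ is a martingale with integrand
$e^{-\nu t}Z_t$ and terminal value
$e^{-\nu T}\xi+\int_0^Te^{-\nu s}\psi_sds$. So the unique solution with square
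integrable coordinates is
\begin{equation}\label{mild}
(X_t,Z_t)=S_{T-t}\CT_t\xi+\int_t^TS_{s-t}\CT_t\psi_s\,ds .
\end{equation}
Now consider the Banach space of progressive $L^2$-valued processes $\varphi$
with norm $\int_0^Te^{ct}\|\varphi_t\|_{0,2}dt$. Map $\varphi$ to $F(X,Z)$,
where $(X,Z)$ is given by \eqref{mild} with $\psi=\varphi+G$. By \eqref{key}
and Fubini's theorem, this affine map sends the space into itself and has
Lipschitz constant at most $KK_c$. For large $c$ it has a unique fixed point.
This proves existence and uniqueness.

Minkowski's inequality in \eqref{mild}, together with \eqref{iso} and the
identity in \eqref{heat}, shows that $Z$ is square integrable in $H^{-\ga}$ and
$X$ in $H^{1-\ga}$. Each coordinate of $X$ is continuous and satisfies
$|X_t|\le\EE_t[|\xi|+\int_0^T|\psi_s|ds]$, with the corresponding coordinates
on the right. By Doob's and Minkowski's inequalities, the sum of
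$\nu^{-\ga}\EE\sup_t|X_t|^2$ over all coordinates is at most
$4(\|\xi\|_{-\ga,2}+\int_0^T\|\psi_s\|_{-\ga,2}ds)^2$. Hence the eigenfunction
series of $X$ converges in $L^2(\Omega;C([0,T];H^{-\ga}))$.
\end{proof}

We can now prove the first assertion of Theorem~\ref{thm:main}. Equation
\eqref{z} is the martingale representation of
$\int_0^TL(t)dt+M(\wdh x_T)$. This variable has moments of all orders, and
hence so does $\int_0^T|z_{2,t}|^2dt$. Note that $z_0=J(\wdh u)$.

Next, $\CH_x(t)=A_t^*p_t+C_t^*q_t+\ell_x(t)+z^j_{2,t}h^j_x(t)$, so
Lemma~\ref{lem:back} on $\La$ with $\ga=0$ solves \eqref{p}. It\^o's formula
for $e^{ct}\|p_t\|^2$ with $c$ large gives
\[
\|p_t\|^2\le K\,\EE_t\Big[\|p_T\|^2+\int_t^T\big(\|\ell_x(s)\|^2+|z_{2,s}|^2\big)ds\Big].
\]
Thus $\|p_t\|_{0,4}$ is bounded, and $\zeta$ is square integrable on
$[0,T]\times\Omega$.

By Lemma~\ref{lem:hess}, the data $G$ and $P_T=M_{xx}(\wdh x_T)$ of \eqref{P}
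are therefore square integrable in $H^{-3/4}(\La^2)$. Lemma~\ref{lem:back} on
$\La^2$ with $\ga=3/4$ solves \eqref{P} and gives \eqref{class}. By uniqueness,
$P$ and $Q$ are symmetric in $(\la,\mu)$. Setting
\[
V_t=1+\|p_t\|+\|q_t\|+|\zeta_t|+\|P_t\|+\|Q_t\|,\qquad a(t)=|V_t|_2,
\]
we have $a\in L^1(0,T)$. Integration in $\tau$ then shows that
\begin{equation}\label{good}
\int_\tau^Ta(t)(t-\tau)^{-1/2}dt<\infty
\end{equation}
for a.e.\ $\tau$. From now on the spike starts at such a $\tau$.

\subsection{An exact formula for the cost difference}
Let
\[
\kappa_t=1+\|\wdh x_t\|+\|y_t\|+\|\wdh u_t\|_\CU+\|v_t\|_\CU .
\]
Each moment of $\kappa_t$ is bounded uniformly in $t$ and $\e$, and
$\|\alpha_t\|+\|\beta_t\|\le K\kappa_t$.

\begin{prop}\label{prop:exact}
We have
\begin{equation}\label{exact}
J(u)-J(\wdh u)=\int_\tau^T\EE[R_tD_t]dt+\EE[R_TD^M],
\end{equation}
where
$D^M=M(x_T)-M(\wdh x_T)-\qv{M_x(\wdh x_T),y_T}-\half M_{xx}(\wdh x_T)(y_T,y_T)$
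and, with time subscripts omitted,
\begin{equation}\label{D}
\begin{aligned}
D_t={}&\CH(t,x,u)-\CH(t,\wdh x,\wdh u)-\qv{\CH_x(t),y}-\half\CH_{xx}(t)(y,y)\\
&+\half P(\beta-Cy,\beta+Cy)+P(\alpha-Ay,y)+Q(\beta-Cy,y)\\
&+\qv{q^j_2,y}\big(\theta^j-\qv{h^j_x(t),y}\big)+\half\theta^jQ^j_2(y,y).
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
Let $\Theta$ be the process \eqref{Theta}, and let $\Theta^N$ be the same
expression with $\Pi_Ny$ in place of $y$. It is a polynomial in finitely many
real It\^o processes. Insert $dw=dw^u+\theta dt$ in \eqref{z}--\eqref{P} and
use \eqref{y}. The Laplacians cancel, and the drift of $\Theta^N$ under
$\QQ^u$ is
\begin{equation}\label{drift}
\begin{aligned}
&-L(t)+z^j_2\theta^j+\qv{p,\alpha}+\qv{q,\beta}-\qv{\CH_x(t),y}+\theta^j\qv{q^j_2,y}\\
&+P(\alpha,y)+\half P(\beta,\beta)+Q(\beta,y)+\half\theta^jQ^j_2(y,y)
-\half\big(F_t(P,Q)+G_t\big)(y,y),
\end{aligned}
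\end{equation}
with $y,\alpha,\beta$ replaced by their projections.

The square root of the quadratic variation of $\Theta^N$ is bounded by the
product of a variable in $L^2(\QQ)$, coming from finitely many adjoint
coordinates, and a variable with all moments, coming from $\sup_t\|y_t\|$ and
$\int_0^T\|\beta_t\|^2dt$. Since $R_T$ has all moments, it is
$\QQ^u$-integrable. So the stochastic integral has mean zero. By \eqref{quad},
the drift is bounded by $KV_t(\kappa_t^{k_0}+n(y_t))$ uniformly in $N$. This
bound is $dt\times\QQ^u$-integrable by Lemma~\ref{lem:spike} and \eqref{good}.
Also $\Theta^N_T\to\Theta_T=M(x_T)-D^M$ in $L^1(\QQ^u)$, since $m_{xx}$ is
bounded. Letting $N\to\infty$, we find that
$\EE^{\QQ^u}[M(x_T)-D^M]-J(\wdh u)$ is the $dt\times\QQ^u$ integral of
\eqref{drift}.

Add $\EE^{\QQ^u}\int_0^TL(x_t,u_t)dt$ to both sides. The definitions of
$\alpha,\zeta,F$, and $G$ give
\begin{align*}
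\CH(t,x,u)-\CH(t,\wdh x,\wdh u)&=L(x,u)-L(t)+z^j_2\theta^j+\qv{p,\alpha}+\qv{q,\beta},\\
\half F_t(P,Q)(y,y)&=P(Ay,y)+\half P(Cy,Cy)+Q(Cy,y),\\
\half G_t(y,y)&=\half\CH_{xx}(t)(y,y)+\qv{q^j_2,y}\qv{h^j_x(t),y}.
\end{align*}
Hence $L(x,u)$ plus \eqref{drift} equals $D_t$, which vanishes for $t<\tau$.
Since $d\QQ^u=R_td\QQ$ on $\CF_t$, formula \eqref{exact} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
It remains to prove \eqref{smp}. Denote the expression under the conditional
expectation by
\[
\CD_t(v)=\CH(t,\wdh x_t,v_t)-\CH(t,\wdh x_t,\wdh u_t)+\half P_t(\delta\Ga_t,\delta\Ga_t).
\]
Then $|\CD_t(v)|\le KV_t\kappa_t^{k_0}$, so $\CD(v)$ is integrable on
$[0,T]\times\Omega$. We estimate
\[
r_\e(t)=\e^{-1}\,\EE\big|R_tD_t-\mathbf 1_I(t)\CD_t(v)\big|,\qquad \tau<t\le T .
\]

\emph{Step 1: during the spike.} For $t\in I$ we have $u_t=v_t$, so
\[
\|\beta-\delta\Ga\|\le K\|y\|,\qquad
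|\CH(t,x,u)-\CH(t,\wdh x,v)|\le KV\kappa\|y\| .
\]
Apart from the difference of the Hamiltonians and $\half P(\beta,\beta)$, each
term of \eqref{D} has a factor $y$. Using \eqref{quad} for $\CH_{xx}$, we get
$|D_t-\CD_t(v)|\le KV(\kappa\|y\|+n(y))$. Now write
$R D-\CD=R(D-\CD)+(R-1)\CD$. H\"older's inequality, Lemma~\ref{lem:spike}, and
$t-\tau\le\e$ give
\[
r_\e(t)\le Ka(t)\big(\e^{-1/2}+(t-\tau)^{-3/8}\big)\le Ka(t)(t-\tau)^{-1/2}.
\]

\emph{Step 2: after the spike.} For $t>\tau+\e$ we have $u_t=\wdh u_t$. Hence
$\|\beta\|+|\theta|\le K\|y\|$, and Taylor's formula with \eqref{quad} gives
\[
\|\alpha-Ay\|+\|\beta-Cy\|+|\theta-\qv{h_x(t),y}|
\le K\kappa\big(\|y^2\|+\|y\|^2\big)\le K\kappa\,n(y).
\]
The last two lines of \eqref{D} are thus bounded by $KV\kappa\|y\|n(y)$. By
Lemma~\ref{lem:hess}, the first line is bounded by $\varpi_tn(y)$, where
\[
\varpi_t=\sup_{0\le r\le1}
\|\CH_{xx}(t,\wdh x_t+ry_t,\wdh u_t)-\CH_{xx}(t)\|_{-3/4}\le KV_t .
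\]
Lemma~\ref{lem:spike} now yields
\[
r_\e(t)\le K(t-\tau)^{-3/8}\big(|\varpi_t|_2+a(t)\sqrt\e\big)
\le Ka(t)(t-\tau)^{-1/2}.
\]
Fix $t>\tau$ with $a(t)<\infty$ and let $\e\to0$. Then $\|y_t\|\to0$ in
probability, and so $\varpi_t\to0$ in probability by the continuity in
Lemma~\ref{lem:hess}. Dominated convergence gives $|\varpi_t|_2\to0$, and hence
$r_\e(t)\to0$. The same argument with $M$ in place of $\CH$, at $t=T$, gives
$\EE|R_TD^M|=o(\e)$.

\emph{Step 3: conclusion.} By Steps 1 and 2, \eqref{good}, and dominated
convergence, $\int_\tau^Tr_\e(t)dt\to0$. Optimality and \eqref{exact} give
\[
0\le J(u)-J(\wdh u)=\int_\tau^{\tau+\e}\EE\,\CD_t(v)\,dt+o(\e).
\]
By Lebesgue's differentiation theorem, $\EE\,\CD_\tau(v)\ge0$ for a.e.\ $\tau$.
This holds for each $v\in\Uad$.

Given $v$, let $\eta_t$ be an $\CF^Y_t$-progressive version of
$\EE[\CD_t(v)|\CF^Y_t]$. The control $v'$ that equals $v$ on $\{\eta<0\}$ and
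$\wdh u$ elsewhere is admissible, and
$\CD_t(v')=\mathbf 1_{\{\eta_t<0\}}\CD_t(v)$. Thus
$\EE[\eta_t\mathbf 1_{\{\eta_t<0\}}]\ge0$ for a.e.\ $t$. So $\eta\ge0$ almost
everywhere, which is \eqref{smp}. \qed

\section{Counterexamples}\label{sec:ex}

In both examples $\La=(0,\pi)$, $d=1$, and $\sg=0$, and $h$ is the integral over
$\La$ of a smooth function of $(x(\la),u)$. Conditions (H1)--(H3) hold, and so
does \cite[Assumption 2.1]{CQY25}. Adding an isolated point makes $U$ nonconvex
and affects neither argument.

\begin{exm}[Condition (H4) cannot be omitted]\label{ex:H4}
Let $T=2$, $e(\la)=\sin\la$, and $x_0=e$. For
$u=(u^1,u^2,u^3)\in U=\rr\times[0,1]\times[-5,5]$, take $m=0$ and
\begin{gather*}
b(r,u)=g(r,u)=r,\qquad
\ell(r,u)=\frac{r^2}2-\frac\pi4u^1r+\frac{(u^1)^2}4,\\
h(x,u)=u^3-u^2\int_\La\arctan(x(\la)-u^1)d\la .
\end{gather*}
Every state is a multiple of $e$, and $L(\xi e,u)=\frac\pi4(\xi-u^1)^2$. Hence
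$J\ge0$. Put
\[
\xi_t=\exp(Y_t-t/2),\qquad N=\half\sqrt{\xi_1},\qquad
\psi(\xi)=\int_\La\frac{\xi e(\la)}{1+\xi^2(1-e(\la))^2}d\la .
\]
Integrating only over $|\la-\pi/2|\le\xi^{-1/2}$ shows that
$\psi(\xi)\ge\sqrt{\xi/2}$ for $\xi\ge1$. Define an admissible control by
\[
\wdh u^1_t=\xi_t,\qquad
\wdh u^2_t=\mathbf 1_{\{t\ge1\}}\min\{1,N/\psi(\xi_t)\},\qquad
\wdh u^3_t=\wdh u^2_t\int_\La\arctan(\xi_te(\la)-\xi_t)d\la .
\]
Then $\wdh x_t=\xi_te$, $h(t)=0$, $\QQ=\PP$, and $J(\wdh u)=0$. So $\wdh u$ is
optimal and $(z,z_1,z_2)=0$. On $[1,2]$,
\[
(\Dl+A_t)e=c_te,\qquad c_t=\min\{\psi(\xi_t),N\},\qquad \qv{\ell_x(t),e}=0 .
\]

Suppose that \eqref{p} and \eqref{P} have solutions with $q$ square integrable
and \eqref{class} valid. On each event $\{N\le k\}\in\CF_1$ the coefficient $c$
is bounded, so the scalar linear backward equations below have unique square
integrable solutions on $[1,2]$. Pairing \eqref{p} with $e$ gives
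\[
d\qv{p_t,e}=-\big[c_t\qv{p_t,e}+\qv{q_{2,t},e}\big]dt+\qv{q_t,e}dw_t,\qquad
\qv{p_T,e}=0 .
\]
Thus $\qv{p,e}$, $\qv{q,e}$, and $\zeta=-\xi\qv{p,e}$ vanish on $[1,2]$.
Therefore $G_t(e,e)=\pi/2$, and \eqref{P} gives
\[
dP_t(e,e)=-\big[(2c_t+1)P_t(e,e)+2Q_{2,t}(e,e)+\pi/2\big]dt+Q_t(e,e)dw_t,\qquad
P_T(e,e)=0 .
\]
Consequently,
\[
P_1(e,e)=\frac\pi2\,\EE_1\int_1^2\Big(\frac{\xi_s}{\xi_1}\Big)^2
\exp\Big(2\int_1^sc_rdr\Big)ds .
\]
The event $E=\{\xi_s\ge\xi_1/2\text{ for all }s\in[1,2]\}$ has positive
probability and is independent of $\CF_1$. On $E\cap\{\xi_1\ge2\}$ we have
$c\equiv N$. Since $N$ is lognormal, it has no exponential moments, and
\[
\EE P_1(e,e)\ge\frac\pi8\,\PP(E)\,
\EE\Big[\mathbf 1_{\{\xi_1\ge2\}}\int_0^1\exp(2Ns)ds\Big]=\infty .
\]
This contradicts $P\in L^2(\Omega;C([0,T];H^{-1}(\La^2)))$.
\end{exm}

\begin{exm}[The products with $h_x$ are not pointwise]\label{ex:point}
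Let $x_0=0$, $b=\ell=0$, $g=1$, $m(r)=r$, $U=[-4,4]$, and
$h(x,u)=\int_\La\sin x(\la)\,d\la-u$. Here (H4) holds. For every control,
$x^u_t=\int_0^tS_{t-s}1\,dB^u_s$, so $J\equiv0$ and every control is optimal.
Take
\[
\wdh x_t=\int_0^tS_{t-s}1\,dY_s,\qquad \wdh u_t=\int_\La\sin\wdh x_t(\la)\,d\la .
\]
Then $\QQ=\PP$ and $z_{2,t}=\qv{S_{T-t}1,1}$. Inequality \eqref{smp} reads
$(\wdh u_t-v_t)\EE[\zeta_t|\CF^Y_t]\ge0$, and the choices $v\equiv\pm4$ force
$\EE\zeta_t=0$ for a.e.\ $t$. The solution $p_t=S_{T-t}1$ of \eqref{p} does give
$\zeta=0$.

With the pointwise product $gh_xp$ in place of $\qv{p,g}h_x$, the equation
becomes
\[
dp_t=-[\Dl p_t+(z_{2,t}-p_t)\cos\wdh x_t]dt+q_tdw_t,\qquad p_T=1 .
\]
Its mild form gives, as $t\uparrow T$,
\[
\frac{\EE\zeta_t}{T-t}
=-\frac1{T-t}\int_t^T\EE\qv{S_{s-t}1,(z_{2,s}-p_s)\cos\wdh x_s}ds
\longrightarrow-(\pi-1)\int_\La\EE\cos\wdh x_T(\la)\,d\la .
\]
The limit is negative because $\wdh x_T(\la)$ is a centered Gaussian variable.
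So \eqref{smp} fails with this $p$.
\end{exm}

\section{Concluding remarks}

Under Assumption~\ref{ass}, Peng's maximum principle for the partially observed
SPDE follows from the identity \eqref{exact}, one estimate for the state
difference, and the continuity of the Hessians in $H^{-3/4}(\La^2)$. The
restriction to one space dimension enters through \eqref{sum} and the uniform
bound on the eigenfunctions.

Condition (H4) is used only to bound $A_t$ and in the Gronwall argument of
Lemma~\ref{lem:spike}. Example~\ref{ex:H4} shows that it cannot simply be
deleted. We do not claim that it is the weakest condition that would serve, and
it would be useful to know which problems with linearly growing $g$ satisfy the
principle without it.

\begin{thebibliography}{99}

\bibitem{CQY25} Y. Cao, H. Qian, and G. Yin, \emph{Optimal control of
stochastic partial differential equations with partial observations: Stochastic
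maximum principles and numerical approximation}, arXiv:2504.14431, 2025.

\bibitem{DZ14} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in
Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{DM13} K. Du and Q. Meng, \emph{A maximum principle for optimal control
of stochastic evolution equations}, SIAM J. Control Optim., 51 (2013),
pp.~4343--4362.

\bibitem{FHT13} M. Fuhrman, Y. Hu, and G. Tessitore, \emph{Stochastic maximum
principle for optimal control of SPDEs}, Appl. Math. Optim., 68 (2013),
pp.~181--217.

\bibitem{GT14} G. Guatteri and G. Tessitore, \emph{Well posedness of operator
valued backward stochastic Riccati equations in infinite dimensional spaces},
arXiv:1404.6543, 2014.

\bibitem{Hu15} M. Hu, \emph{Direct method on stochastic maximum principle for
optimization with recursive utilities}, arXiv:1507.03567, 2015.

\bibitem{LT95} X. Li and S. Tang, \emph{General necessary conditions for
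partially observed optimal stochastic controls}, J. Appl. Probab., 32 (1995),
pp.~1118--1137.

\bibitem{LT21} G. Liu and S. Tang, \emph{Maximum principle for optimal control
of stochastic evolution equations with recursive utilities}, arXiv:2112.03165,
2021.

\bibitem{LR15} W. Liu and M. R\"ockner, \emph{Stochastic Partial Differential
Equations: An Introduction}, Springer, 2015.

\bibitem{MMT26} X. Ma, Q. Meng, and S. Tang, \emph{New general maximum
principles for optimal control of stochastic differential equations with random
jumps---a random field approach}, arXiv:2612.33013, 2026.

\bibitem{MST17} Q. Meng, Q. Shi, and M. Tang, \emph{A revisit to optimal
control of forward-backward stochastic differential system with observation
noise}, arXiv:1708.03008, 2017.

\bibitem{MY07} L. Mou and J. Yong, \emph{A variational formula for stochastic
controls and some applications}, Pure Appl. Math. Q., 3 (2007), pp.~539--567.

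\bibitem{Pen90} S. Peng, \emph{A general stochastic maximum principle for
optimal control problems}, SIAM J. Control Optim., 28 (1990), pp.~966--979.

\bibitem{SW21} W. Stannat and L. Wessels, \emph{Peng's maximum principle for
stochastic partial differential equations}, SIAM J. Control Optim., 59 (2021),
pp.~3552--3573.

\bibitem{SW24} W. Stannat and L. Wessels, \emph{Necessary and sufficient
conditions for optimal control of semilinear stochastic partial differential
equations}, arXiv:2112.09639, 2021.

\bibitem{Tan98} S. Tang, \emph{The maximum principle for partially observed
optimal control of stochastic differential equations}, SIAM J. Control Optim.,
36 (1998), pp.~1596--1617.

\end{thebibliography}
\end{document}
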